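# The price of eigenvectors: Optimal online logistic regression with matrix logits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian aggregating forecaster of Jézéquel, Gaillard and Rudi has regret of order $dKB\log n$, up to lower-order terms and a $\log K$ factor, in logistic regression with $K$ classes, $d$ features and logits bounded by $B$. The factor $B$ is regarded as a cost of fast computation, since exact aggregation avoids it. We ask what this bound becomes when the classes are not a known orthonormal basis, so that labels are arbitrary unit vectors and logits are symmetric matrices. The model then has order $dK^2$ parameters.

We show that the bound survives and becomes optimal. A deterministic Gaussian forecaster has regret $O(dKB\log n)$, although exact aggregation only guarantees $O(dK^2\log(Bn))$. For $d\ge 9$ and $n\ge (dKB)^3$, the minimax regret is $\Theta(dK\min\{B,K\}\log n)$. Eigenvectors are known to be free to learn in the absence of inputs. With inputs, their price is a factor of order $\min\{B,K\}$.

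## 1 Introduction

In online logistic regression, a learner sees an input $x_t\in\mathbb R^d$, announces $K$ logits, and is charged the logarithmic loss of their softmax on a label chosen by the environment. Its regret is measured against linear predictors whose logits are bounded by $B$. Exact Bayesian aggregation has regret $O(dK\log(Bn))$ (Kakade and Ng, 2005; Foster et al., 2018), which is essentially optimal (Shamir, 2020). It relies on log-concave sampling; see Di Gennaro et al. (2026) for a recent implementation in the binary case.

Faster methods replace past losses by quadratic lower bounds. This idea underlies AIOLI (Jézéquel et al., 2020), the Gaussian Aggregating Forecaster, or GAF (Jézéquel et al., 2021), and FOLKLORE (Agarwal et al., 2022). Their quadratics keep only a fraction $1/(B+\log K)$ of the Hessian, and their regret is larger by the inverse of this fraction.

The softmax and its loss extend to self-adjoint $K\times K$ matrices $Z$:
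$$
\sigma(Z)=\frac{e^Z}{\operatorname{Tr}e^Z},\qquad \ell(Z,Y)=-\operatorname{Tr}\big(Y\log\sigma(Z)\big).
$$
A label is now $Y=\psi\psi^*$ for a unit vector $\psi$, or a mixture of such matrices. Multiclass regression is the case where $Z$ and $Y$ are diagonal. In general, the learner must predict the directions of the classes as well as their probabilities, and both depend on the input. This loss is used to train quantum Boltzmann machines and qubit perceptrons (Kieferová and Wiebe, 2017; Wiersema and Kappen, 2019). It differs from the loss $-\log\operatorname{Tr}(Y\rho)$ of online quantum state learning (Zimmert et al., 2022).

Without inputs, Koolen et al. (2011) proved that standard estimators have the same worst-case regret $O(K\log n)$ for matrices as for classes. This is an instance of the "free matrix lunch" of Warmuth (2007). Their predictions are functions of the sum of past labels, and there is no such summary once inputs are present. We know of no previous minimax analysis of the regression problem. General-purpose logarithmic bounds, including Theorem 1 of Jézéquel et al. (2021), are proportional to the number of parameters. Earlier work thus suggests two candidate rates, $dK\log n$ and $dK^2\log n$. Neither is correct in general.

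| Labels | Result | Regret | Cost per round |
|---|---|---|---|
| classes | Foster et al. (2018) | $dK\log(Bn)$ | log-concave sampling |
| classes | GAF | $dK(B^2+(B+\log K)\log n)$ | $d^2K^3+K^2n^3$ |
| classes | FOLKLORE | $dK(B+\log K)\log n$ | $d^2K^3+BK^2$ |
| classes | **Section 4.3** | $dKB\log n$ | $d^2K^3+BK^2$ |
| matrices | exact aggregation (Proposition 3) | $dK^2\log(Bn)$ | log-concave sampling |
| matrices | **Theorem 1** | $dKB\log n$ | $d^2K^6+BK^4$ |
| matrices | **lower bound (Theorem 4)** | $dK\min\{B,K\}\log n$ | unrestricted |

*Table 1: Orders of magnitude for $B\ge1$. Costs omit logarithmic factors. The bound for GAF is stated on a Frobenius ball. The last row assumes $d\ge9$ and $n\ge(dKB)^3$.*

**Contributions** Section 3 introduces Matrix-GAF, a deterministic polynomial-time forecaster with regret $O(dKB\log n)$ for matrix labels. This improves on the guarantee of exact aggregation by a factor $K/B$. Section 4 proves a matching lower bound and so determines the minimax regret up to universal constants. In particular, for $B\le K$, the linear dependence on $B$ cannot be removed by any amount of computation, or by improper prediction. We obtain the same conclusion for i.i.d. data, up to a logarithm. As a by-product, we remove the $\log K$ term from the multiclass bounds of GAF and FOLKLORE.

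## 2 Setting

**Setting and notation** Let $\mathbb H$ be the space of real symmetric, or of complex Hermitian, $K\times K$ matrices. All results hold for both choices. It is a real Euclidean space with $\langle U,U'\rangle=\operatorname{Tr}(UU')$. We write $\|\cdot\|$ for Euclidean norms and $\|\cdot\|_{\rm op}$ for the operator norm. The label set is $\mathcal Y=\{Y\in\mathbb H: Y\succeq0,\ \operatorname{Tr}Y=1\}$. With $f(Z)=\log\operatorname{Tr}e^Z$, the loss is $\ell(Z,Y)=f(Z)-\langle Y,Z\rangle$.

In round $t$, the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $Z_t\in\mathbb H$, and observes $Y_t\in\mathcal Y$. A parameter $\theta=(\theta^{(1)},\dots,\theta^{(d)})\in\mathbb H^d$ predicts $\theta(x)=\sum_i x^{(i)}\theta^{(i)}$. The regret and the reference class are
$$
R_n(\theta)=\sum_{t=1}^n\ell(Z_t,Y_t)-\sum_{t=1}^n\ell(\theta(x_t),Y_t),\qquad
\Theta_B=\Big\{\theta:\sup_{\|x\|\le1}\|\theta(x)\|_{\rm op}\le B\Big\}.
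$$
The class $\Theta_B$ contains the Frobenius ball of radius $B$. Its diagonal elements have one weight vector of norm at most $B$ per class, as in Agarwal et al. (2022). The minimax regret $\mathfrak R_n$ is the smallest bound on $\sup_{\theta\in\Theta_B}R_n(\theta)$ that a learner can guarantee on all sequences.

**Properties of the loss** For $\rho=\sigma(Z)$, we recall that $\nabla f(Z)=\rho$ and that Duhamel's formula gives
$$
\nabla^2f(Z)[U,U]=\int_0^1\operatorname{Tr}(\rho^sU\rho^{1-s}U)\,ds-\langle\rho,U\rangle^2. \tag{1}
$$
Define
$$
\operatorname{Var}_\rho(U)=\operatorname{Tr}(\rho U^2)-\langle\rho,U\rangle^2,\qquad \beta=\frac1{1+2B}.
$$
Let $\Gamma(\rho)$ be the matrix $\log\rho$ with its eigenvalues clipped to $[-\log K-2B,\,-\log K+2B]$. Lemmas 7 and 8 establish the following properties.

- **(P1)** The loss is 1-mixable: for any random $Z$ and all $Y\in\mathcal Y$, $\ \ell(\log\mathbb E\sigma(Z),Y)\le-\log\mathbb E e^{-\ell(Z,Y)}$.
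- **(P2)** We have $0\le\nabla^2f(Z)[U,U]\le\|U\|_{\rm op}^2$, and $\ell(\cdot,Y)$ is 2-Lipschitz for $\|\cdot\|_{\rm op}$.
- **(P3)** If $\|Z'\|_{\rm op}\le B$, $Z$ is arbitrary and $\rho=\sigma(Z)$, then
$$
\ell(Z',Y)\ge\ell(Z,Y)+\langle\rho-Y,Z'-Z\rangle+\frac\beta2\operatorname{Var}_\rho\big(Z'-\Gamma(\rho)\big).
$$

Property (P3) plays the role of Assumption (A3) of Jézéquel et al. (2021), with the variance in place of the Hessian. The two agree on diagonal matrices. In general, if $\rho$ has eigenvalues $p_i$, the Hessian weights the entry $(i,j)$ by the logarithmic mean of $p_i$ and $p_j$, while the variance uses their arithmetic mean. The latter is larger by a factor of order $B$ when $\log(p_i/p_j)$ is of order $B$. So a single factor $\beta$ pays both for a global lower bound and for the passage to the variance. The gain is that $\operatorname{Tr}(\rho U^2)$ treats all columns of $U$ alike.

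## 3 Algorithm and regret bound

Like GAF, the forecaster maintains a Gaussian distribution proportional to $e^{-\tilde L_{t-1}}$, where $\tilde L_{t-1}$ is a sum of quadratic surrogates. It turns the mean and covariance into a prediction through an implicit equation, a device we adapt from FOLKLORE.

**Algorithm (Matrix-GAF)** Let $X_t:\mathbb H^d\to\mathbb H$ be the map $\theta\mapsto\theta(x_t)$, and let $\rho_t=\sigma(Z_t)$. After round $t$, set
$$
\tilde\ell_t(\theta)=\ell(Z_t,Y_t)+\langle\rho_t-Y_t,X_t\theta-Z_t\rangle+\frac\beta2\operatorname{Var}_{\rho_t}\big(X_t\theta-\Gamma(\rho_t)\big),
$$
$$
\tilde L_t(\theta)=\frac\beta2\|\theta\|^2+\sum_{s\le t}\tilde\ell_s(\theta),\qquad \theta_{t+1}=\operatorname*{argmin}_{\theta\in\mathbb H^d}\tilde L_t(\theta).
$$
In particular $\theta_1=0$. Define symmetric operators $A_t\preceq\bar A_t$ on $\mathbb H^d$, and a $dK\times dK$ matrix $\Lambda_t$, by
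$$
\langle\theta,A_t\theta\rangle=\|\theta\|^2+\sum_{s\le t}\operatorname{Var}_{\rho_s}(X_s\theta),\qquad
\langle\theta,\bar A_t\theta\rangle=\|\theta\|^2+\sum_{s\le t}\operatorname{Tr}\big(\rho_s(X_s\theta)^2\big),
$$
$$
\Lambda_t=I_{dK}+\sum_{s\le t}x_sx_s^\top\otimes\rho_s .
$$
The Hessian of $\tilde L_t$ is $\beta A_t$. On receiving $x_t$, compute
$$
\Sigma_t=X_tA_{t-1}^{-1}X_t^*,\qquad \bar\Sigma_t=X_t\bar A_{t-1}^{-1}X_t^*,\qquad S_t=(x_t\otimes I_K)^\top\Lambda_{t-1}^{-1}(x_t\otimes I_K).
$$
Factor the positive semidefinite operator $\Sigma_t-\bar\Sigma_t$ as $\sum_k\langle G_k,\cdot\rangle G_k$ with $G_k\in\mathbb H$, and put
$$
M_t=S_t+\sum_kG_k^2\in\mathbb H .
$$
Given a tolerance $\varepsilon>0$, predict any $Z_t$ with $\|\operatorname{res}_t(Z_t)\|\le\varepsilon$, where
$$
\operatorname{res}_t(Z)=Z-X_t\theta_t-\frac1\beta\Big(\frac12M_t-\Sigma_t\,\sigma(Z)\Big). \tag{2}
$$

**Theorem 1.** *Let $d,K,n\ge1$ and $B>0$. On every sequence and for every $\theta\in\Theta_B$, Matrix-GAF satisfies*
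$$
R_n(\theta)\le\frac{\|\theta\|^2}{2+4B}+(1+2B)\,K\log_2\det\Big(I_d+\frac1K\sum_{t=1}^nx_tx_t^\top\Big)+\sqrt2\,n\varepsilon .
$$
*In particular, for $\varepsilon=1/n$,*
$$
R_n(\theta)\le\frac{dKB}4+(1+2B)\,dK\log_2\Big(1+\frac n{dK}\Big)+\sqrt2 .
$$

The Gaussian lives in dimension of order $dK^2$, but its log-determinant does not appear in the bound. A related count is the inequality of Gill and Massar (2000): one measurement of a $K$-level system captures at most $K-1$ of its $K^2-1$ units of quantum Fisher information. Here a saving of this kind is needed along an arbitrary sequence of noncommuting matrices $\rho_t$. The complete proof is in Appendix B.1.

*Sketch of proof.* The matrix $M_t$ is built so that $\langle Y,\Sigma_tY\rangle\le\langle Y,M_t\rangle$ for every label. Equation (2) then cancels the dependence of the instantaneous regret on $Y_t$, and leaves
$$
\frac1{2\beta}\big(\langle\rho_t,M_t\rangle-\langle\rho_t,\Sigma_t\rho_t\rangle\big).
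$$
The contribution of $S_t$ is controlled by $\log\det\Lambda_n$, a determinant of size only $dK$. The contribution of the $G_k$ comes from the centering in the variance. It cannot be absorbed round by round, because $A_t$ may be much smaller than $\bar A_t$ in some directions. However, $\bar A_t-A_t$ grows by a rank-one operator in each round. The nonnegative potential $\log\det\bar A_t-\log\det A_t$ then shows that the second contribution is, in total, at most twice the first. ∎

**Proposition 2.** *For $B\ge1$ and $\varepsilon=1/n$, a round of Matrix-GAF takes $O(d^2K^6+BK^4\log(2Bn))$ operations, counting a $K\times K$ eigendecomposition as $O(K^3)$.*

*Proof.* Store $A_t^{-1}$, $\bar A_t^{-1}$, $\Lambda_t^{-1}$ and the linear coefficient of $\tilde L_t$. The updates have rank at most $K^2$ in dimension at most $dK^2$, so Woodbury's formula costs $O(d^2K^6)$. This also covers the computation of $\theta_t$, $\Sigma_t$ and $M_t$.

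To solve (2), let $\mu=X_t\theta_t+M_t/(2\beta)$, $T=(\Sigma_t/\beta)^{1/2}$ and $F(U)=f(\mu+TU)+\frac12\|U\|^2$. Then $\operatorname{res}_t(\mu+TU)=T\nabla F(U)$. By (P2) and $\Sigma_t\preceq I$, we have $I\preceq\nabla^2F\preceq(1+1/\beta)I$. Gradient descent from $U=0$ with step $\beta/(1+\beta)$ therefore divides $\|\nabla F\|$ by at least $1+\beta$ at each step. In terms of $Z=\mu+TU$, a step is
$$
Z\leftarrow Z-\tfrac\beta{1+\beta}\operatorname{res}_t(Z),
$$
which costs $O(K^4)$. After $j$ steps the residual has norm at most $\beta^{-1}(1+\beta)^{-j}$. ∎

## 4 Specific settings: adversarial data, i.i.d. data and fixed classes

Throughout this section, $K\ge2$, $B\ge1$ and $D_*=dK\min\{B,K\}$.

### 4.1 Adversarial data

For $B>K$, counting parameters is better than Theorem 1. The following bound is the argument of Foster et al. (2018), applied through (P1).

**Proposition 3.** $\ \mathfrak R_n\le dK^2\big[1+\log\big(1+4Bn/(dK^2)\big)\big]$.

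*Proof.* Run exponential weights from the uniform distribution $\pi$ on the convex body $\Theta_B$, and predict as in (P1). The total loss is at most $-\log\mathbb E_{\theta'\sim\pi}\exp(-\sum_t\ell(\theta'(x_t),Y_t))$. Fix $\theta\in\Theta_B$ and $u\in(0,1]$. The set $(1-u)\theta+u\Theta_B$ has $\pi$-measure at least $u^{dK^2}$. By (P2), its elements lose at most $4uB$ more than $\theta$ per round. Hence $R_n(\theta)\le dK^2\log(1/u)+4uBn$. Take $1/u=1+4Bn/(dK^2)$. ∎

The better of the two upper bounds cannot be improved.

**Theorem 4.** *There is a universal $c>0$ such that, for all $d\ge9$ and $n\ge1$,*
$$
\mathfrak R_n\ge c\,D_*\log\big(1+n/D_*^2\big).
$$
*The bound also holds in expectation for randomized learners, against an oblivious environment that uses real rank-one labels.*

**Corollary 5.** *There are universal $c,C>0$ such that, for $d\ge9$ and $n\ge(dKB)^3$,*
$$
c\,dK\min\{B,K\}\log n\ \le\ \mathfrak R_n\ \le\ C\,dK\min\{B,K\}\log n .
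$$

The corollary follows from Theorems 1 and 4 and Proposition 3, since $B\le n$ and $n/D_*^2\ge n^{1/3}$. Theorem 4 is proved in Appendix B.2.

*Sketch of proof.* Suppose that $B$ and $K$ are comparable. We start from an ordinary multiclass predictor, in which eight input coordinates select two classes $a,b$ that tie for the largest logit. The labels $(e_a\pm e_b)/\sqrt2$ are then consistent with its prediction, and their sign tests the off-diagonal entry $(a,b)$ of the logit matrix. With the remaining input coordinates, this gives order $dK^2$ separate coin-tossing problems.

A comparator that bets on one coin also perturbs its predictions on other inputs. For bounded logits, this side effect outweighs the gain. But the curvature of $f$ across a logit gap $g$ is only of order $1/g$. By placing the classes on a three-dimensional grid, we make the reciprocals of the gaps sum to $O(1)$. The comparator can then profit from all the coins at once. For $B\ll K$, we use order $K/B$ copies of this construction, each with order $B$ classes. ∎

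### 4.2 I.i.d. data

For a distribution of $(x,Y)$, the excess risk of a rule $\hat Z$ is $\mathbb E\,\ell(\hat Z(x),Y)-\min_{\theta\in\Theta_B}\mathbb E\,\ell(\theta(x),Y)$. Since $\ell(\cdot,Y)$ is convex, averaging the $n$ rules used by the better of the two forecasters gives expected excess risk $O(D_*\log(2Bn)/n)$. Only the logarithm can be removed, as we prove in Appendix B.3.

**Proposition 6.** *Let $d\ge9$ and $n\ge D_*^2$. For every estimator based on $n$ samples, proper or not, there is a distribution under which its expected excess risk is at least $cD_*/n$, where $c>0$ is universal.*

### 4.3 Fixed classes

The proofs of Theorem 1 and Proposition 2 apply unchanged when $\mathbb H$ is the space of diagonal matrices, since $S_t$ and $\Gamma(\rho_t)$ are then diagonal. This space has dimension $K$. We thus obtain a multiclass forecaster with regret $O(dKB\log(2+n/(dK)))$ and cost $O(d^2K^3+BK^2\log(2Bn))$ per round.

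**Comparison with Agarwal et al. (2022)** This is the cost of FOLKLORE, whose regret bound has $B+\log K$ in place of $B$. The improvement comes from centering the quadratic term of (P3) at the clipped matrix $\Gamma(\rho)$. For fixed classes, FOLKLORE uses the fact that a quadratic form coincides with a linear form on the $K$ possible labels. No such identity holds on all unit vectors. The matrix $M_t$ and Lemma 9 replace it.

## Conclusion and future work

The rate $dKB\log n$ of Gaussian forecasters is suboptimal for fixed classes, but it is the minimax rate for matrix logits when $1\le B\le K$. Our lower bound needs $d\ge9$, and it matches the upper bound only for polynomially large $n$. Smaller dimensions and horizons remain open, as does the logarithmic gap for i.i.d. data. On the Frobenius ball of radius $B\ge\sqrt K$, our construction gives only the factor $\min\{B/\sqrt K,K\}$ (see Appendix A). Finally, the regret is governed by the $dK\times dK$ matrix $\Lambda_t$, so one may hope to lower the cost per round from $d^2K^6$ towards $d^2K^3$.

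---

# Supplementary material

## A Notation for the lower bounds

Assume $d\ge9$, $K\ge2$ and $B\ge1$. Let $m\ge1$ be the largest integer such that $q:=m^3\le\min\{B,K/2\}$. Put
$$
N=\lfloor K/(2q)\rfloor,\qquad D=(d-8)Nq^2,\qquad \varepsilon_0=\frac1{8\sqrt D}.
$$
Since $q\ge\min\{B,K\}/16$, $\ K/4\le Nq\le K/2$ and $d-8\ge d/9$, we have
$$
D_*/576\le D\le D_*/2. \tag{3}
$$

**Inputs.** Let $\mathcal G=\{0,\dots,m-1\}^3$. For $a\in\mathcal G$, define the unit vector
$$
z_a=\Big(\frac a{2m},\sqrt{1-\frac{\|a\|^2}{4m^2}}\Big)\in\mathbb R^4,\qquad\text{so that}\qquad 1-\langle z_a,z_c\rangle=\tfrac12\|z_a-z_c\|^2\ge\frac{\|a-c\|^2}{8m^2}.
$$
A *context* is a triple $\omega=(a,b,i)\in\Omega:=\mathcal G^2\times[d-8]$. Its input is the unit vector $x_\omega=(z_a,z_b,\mathbf 1_i)/\sqrt3$, where $\mathbf 1_i$ denotes a coordinate vector.

**Parameters.** Name $2qN$ of the coordinate vectors of $\mathbb R^K$ as $e_{jc}$ and $e'_{jc}$, for $j\in[N]$ and $c\in\mathcal G$. Those with a given $j$ form *block* $j$. Fewer than $2q$ coordinates are left over. Let
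$$
E_{jab}=e_{ja}e_{jb}'^{\top}+e'_{jb}e_{ja}^\top,\qquad \mathcal W=[-\varepsilon_0,\varepsilon_0]^{\Omega\times[N]}\subset\mathbb R^D,\qquad \Delta_i(w)=\sum_{a,b,j}w_{(a,b,i),j}E_{jab}.
$$
For $w\in\mathcal W$, define $\theta_w$ by its value at $x=(y,y',r)\in\mathbb R^4\times\mathbb R^4\times\mathbb R^{d-8}$:
$$
\theta_w(x)=\frac{\sqrt3\,q}4\sum_{j,c}\Big(\langle y,z_c\rangle e_{jc}e_{jc}^\top+\langle y',z_c\rangle e'_{jc}e_{jc}'^{\top}\Big)+\sqrt3\sum_ir_i\Delta_i(w).
$$
Each row of $\Delta_i(w)$ has at most $q$ nonzero entries, so
$$
\|\Delta_i(w)\|_{\rm op}\le q\varepsilon_0\le\frac1{8\sqrt{d-8}}\le\frac18. \tag{4}
$$
For $\|x\|\le1$ this gives $\|\theta_w(x)\|_{\rm op}\le\sqrt3B/4+\sqrt3/8\le B$. Thus $\theta_w\in\Theta_B$. Also $\|\theta_w\|^2\le\frac3{16}q^2K+\frac6{64}\le q^2K$, which justifies the remark on Frobenius balls in the conclusion.

**Logits.** For $\omega=(a,b,i)$ we can write
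$$
\theta_w(x_\omega)=\tfrac q4I+H_\omega+\Delta_i(w),
$$
where $H_\omega\preceq0$ is diagonal. Its entries at $e_{jc}$ and $e'_{jc}$ are at most $-m\|a-c\|^2/32$ and $-m\|b-c\|^2/32$ respectively. They vanish at $e_{ja}$ and $e'_{jb}$, and the leftover entries equal $-q/4$. We write
$$
\mathcal Z_\omega(w)=\operatorname{Tr}e^{H_\omega+\Delta_i(w)},\qquad F_\omega(w)=f(\theta_w(x_\omega)),\qquad\tau_\omega(w)=\sigma(\theta_w(x_\omega)).
$$

## B Main proofs

We write $\operatorname{tr}$ for the trace of a real linear operator on $\mathbb H$ or $\mathbb H^d$, and keep $\operatorname{Tr}$ for matrices.

### B.1 Proof of Theorem 1

**Step 1: a linear bound on the predictive variance.** View $\theta\in\mathbb H^d$ as a $dK\times K$ matrix by stacking its components. Then $\theta^*(xx^\top\otimes\rho)\theta=\theta(x)\rho\,\theta(x)$, so
$$
\langle\theta,\bar A_{t-1}\theta\rangle=\operatorname{Tr}(\theta^*\Lambda_{t-1}\theta).
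$$
For $Y\in\mathcal Y$, the Cauchy–Schwarz inequality gives
$$
\langle Y,X_t\theta\rangle^2=\big|\operatorname{Tr}\big((x_t\otimes Y)^*\theta\big)\big|^2\le\operatorname{Tr}(YS_tY)\,\operatorname{Tr}(\theta^*\Lambda_{t-1}\theta).
$$
Since $Y^2\preceq Y$ and $S_t\succeq0$, it follows that
$$
\langle Y,\bar\Sigma_tY\rangle=\sup_{\theta\ne0}\frac{\langle Y,X_t\theta\rangle^2}{\langle\theta,\bar A_{t-1}\theta\rangle}\le\langle Y,S_t\rangle. \tag{5}
$$
Moreover $\langle Y,G_k\rangle^2\le\langle Y,G_k^2\rangle$, because $\operatorname{Var}_Y(G_k)\ge0$. Adding these inequalities to (5) yields
$$
\langle Y,\Sigma_tY\rangle\le\langle Y,M_t\rangle\qquad\text{for all }Y\in\mathcal Y. \tag{6}
$$

**Step 2: one round.** Let $g_t=\rho_t-Y_t$, so that $\|g_t\|\le\sqrt2$. Dropping the nonnegative variance term of $\tilde\ell_t$, we have for all $\theta$
$$
\tilde L_t(\theta)\ge\tilde L_{t-1}(\theta_t)+\frac\beta2\langle\theta-\theta_t,A_{t-1}(\theta-\theta_t)\rangle+\ell(Z_t,Y_t)+\langle g_t,X_t\theta-Z_t\rangle .
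$$
Minimize both sides over $\theta$, then use (2) and (6):
$$
\begin{aligned}
\ell(Z_t,Y_t)&-\tilde L_t(\theta_{t+1})+\tilde L_{t-1}(\theta_t)\\
&\le\langle g_t,Z_t-X_t\theta_t\rangle+\frac1{2\beta}\langle g_t,\Sigma_tg_t\rangle\\
&\le\frac1{2\beta}\big\langle\rho_t-Y_t,\ M_t-\Sigma_t(\rho_t+Y_t)\big\rangle+\sqrt2\,\varepsilon\\
&=\frac1{2\beta}\Big(\langle\rho_t,M_t\rangle-\langle\rho_t,\Sigma_t\rho_t\rangle-\langle Y_t,M_t\rangle+\langle Y_t,\Sigma_tY_t\rangle\Big)+\sqrt2\,\varepsilon\\
&\le\frac1{2\beta}\Big(\langle\rho_t,M_t\rangle-\langle\rho_t,\Sigma_t\rho_t\rangle\Big)+\sqrt2\,\varepsilon .
\end{aligned}
$$
We have $\tilde L_0(\theta_1)=0$. By (P3), every $\theta\in\Theta_B$ satisfies
$$
\tilde L_n(\theta_{n+1})\le\tilde L_n(\theta)\le\frac\beta2\|\theta\|^2+\sum_t\ell(\theta(x_t),Y_t).
$$
Summing over $t$ therefore gives
$$
R_n(\theta)\le\frac\beta2\|\theta\|^2+\frac1{2\beta}\sum_{t=1}^n\Big(\langle\rho_t,M_t\rangle-\langle\rho_t,\Sigma_t\rho_t\rangle\Big)+\sqrt2\,n\varepsilon. \tag{7}
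$$

**Step 3: the cost of centering.** Let $V_t=A_t-A_{t-1}$ and $r_t=X_t^*\rho_t$. Then $\bar A_t-\bar A_{t-1}=V_t+r_tr_t^\top$. Also $0\preceq V_t\preceq I$, since $\operatorname{Var}_{\rho_t}(X_t\theta)\le\|X_t\theta\|^2\le\|\theta\|^2$. The $t$-th summand of (7) equals $s_t-v_t+u_t$, where
$$
s_t=\langle\rho_t,S_t\rangle,\qquad v_t=\langle\rho_t,\bar\Sigma_t\rho_t\rangle=\langle r_t,\bar A_{t-1}^{-1}r_t\rangle,
$$
$$
u_t=\sum_k\operatorname{Var}_{\rho_t}(G_k)=\operatorname{tr}\big[(A_{t-1}^{-1}-\bar A_{t-1}^{-1})V_t\big].
$$
For the last identity, let $\mathcal V$ be the operator on $\mathbb H$ associated with the quadratic form $\operatorname{Var}_{\rho_t}$. Then $V_t=X_t^*\mathcal VX_t$, and both sides equal $\operatorname{tr}[(\Sigma_t-\bar\Sigma_t)\mathcal V]$.

Lemma 9 gives $\sum_tu_t\le2\sum_tv_t$, and (5) gives $v_t\le s_t$. Hence the sum in (7) is at most $2\sum_ts_t$.

**Step 4: the small determinant.** The number $s_t$ is the trace of $\Lambda_{t-1}^{-1/2}(x_tx_t^\top\otimes\rho_t)\Lambda_{t-1}^{-1/2}$. The eigenvalues $\lambda$ of this matrix lie in $[0,1]$, so they satisfy $\lambda\le\log_2(1+\lambda)$. Thus $s_t\le\log_2(\det\Lambda_t/\det\Lambda_{t-1})$.

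Group the coordinates of $\Lambda_n$ by their index $k\in[K]$. Fischer's determinant inequality, the concavity of $\log\det$ and $\operatorname{Tr}\rho_t=1$ give
$$
\sum_ts_t\le\log_2\det\Lambda_n\le\sum_{k=1}^K\log_2\det\Big(I_d+\sum_t(\rho_t)_{kk}\,x_tx_t^\top\Big)\le K\log_2\det\Big(I_d+\frac1K\sum_tx_tx_t^\top\Big).
$$
Substituting into (7) proves the first bound. The second follows from $\|\theta\|^2\le dKB^2$ and the arithmetic–geometric mean inequality. ∎

### B.2 Proof of Theorem 4

In the spirit of Abernethy et al. (2009), the environment draws labels from a model whose parameter is a martingale. The final value of the martingale serves as comparator. With the constants $C_1$ and $\gamma$ of Lemmas 10 and 11, set
$$
c_1=\min\Big\{\frac1{32},\frac1{4C_1}\Big\},\qquad\eta_t=\frac{c_1D}{t+D^2}\le\frac{\varepsilon_0}2 .
$$

**The environment.** Start from $w_1=0$. In round $t$, draw independently a uniform context $\omega_t$, a uniform $j_t\in[N]$, a uniform sign $\xi_t$, and a Bernoulli variable $\zeta_t$ of mean $\gamma$. The input is $x_t=x_{\omega_t}$. Let $\tau_t=\tau_{\omega_t}(w_t)$, and let $\psi_{j\xi}$ be the vectors given by Lemma 11 for $(\omega_t,w_t)$.

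- If $\zeta_t=1$, the label is $Y_t=\psi_{j_t\xi_t}\psi_{j_t\xi_t}^\top$.
- If $\zeta_t=0$, diagonalize $(1-\gamma)^{-1}\big(\tau_t-\frac\gamma{2N}\sum_{j,\xi}\psi_{j\xi}\psi_{j\xi}^\top\big)\in\mathcal Y$ in a real orthonormal basis. Draw a basis vector $\psi$ with probability equal to its eigenvalue, and set $Y_t=\psi\psi^\top$.

Finally, with $k_t=(\omega_t,j_t)$, update
$$
w_{t+1}=w_t+\eta_t\,\xi_t\,\chi_t\,\mathbf 1_{k_t},\qquad\chi_t=\zeta_t\cdot\mathbb 1\big[|w_{t,k_t}|\le\varepsilon_0/2\big].
$$
The process $(w_t)$ is a martingale that stays in $\mathcal W$, and $\mathbb E\|w_t\|^2\le\sum_{s\ge1}\eta_s^2\le c_1^2$. The index $k_t$ is uniform and independent of $w_t$, so
$$
\mathbb P\big(|w_{t,k_t}|>\varepsilon_0/2\big)\le\frac{4c_1^2}{D\varepsilon_0^2}=256c_1^2\le\frac12,\qquad\text{and hence}\qquad\mathbb E\chi_t\ge\frac\gamma2. \tag{8}
$$

**The learner.** Write $\ell_t(w)=\ell(\theta_w(x_t),Y_t)$ and $L_t=\sum_{s\le t}\ell_s$. Given the past, $\omega_t$ and $Z_t$, the label has mean $\tau_t$. The loss is affine in the label. The convex function $\ell(\cdot,\tau_t)$ has gradient $\sigma(\cdot)-\tau_t$, so it is minimized at $\theta_{w_t}(x_t)$. Thus $\mathbb E\,\ell(Z_t,Y_t)\ge\mathbb E\,\ell_t(w_t)$, and
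$$
\mathbb ER_n(\theta_{w_{n+1}})\ge\mathbb E\Big[\sum_{t=1}^n\ell_t(w_t)-L_n(w_{n+1})\Big]=\sum_{t=1}^n\mathbb E\big[L_t(w_t)-L_t(w_{t+1})\big]. \tag{9}
$$

**One update.** Each $\ell_s$ equals $F_{\omega_s}$ minus an affine function. If $w\pm\eta\mathbf 1_k\in\mathcal W$, Taylor's formula gives, in the notation of Lemma 10,
$$
\tfrac12\big[F_\omega(w+\eta\mathbf 1_k)+F_\omega(w-\eta\mathbf 1_k)\big]-F_\omega(w)\le\tfrac12\eta^2\kappa_{\omega,k}. \tag{10}
$$
For $s<t$, the triple $(k_t,\xi_t,\zeta_t)$ is independent of $(\ell_s,w_t)$. The affine part therefore has mean increment zero. Averaging (10) over $k_t$ and applying Lemma 10 gives
$$
\mathbb E\big[\ell_s(w_{t+1})-\ell_s(w_t)\big]\le\frac{\gamma C_1\eta_t^2}{2D}.
$$
For $s=t$, write $\omega_t=(a,b,i)$. The affine part contributes $-\eta_t\chi_t\xi_t\langle Y_t,E_{j_tab}\rangle$, which is at most $-\eta_t\chi_t/2$ by Lemma 11. Using (8), (10) and $\kappa_{\omega,k}\le C_1$, we obtain
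$$
\mathbb E\big[\ell_t(w_{t+1})-\ell_t(w_t)\big]\le\frac{\gamma C_1\eta_t^2}2-\frac{\gamma\eta_t}4 .
$$
Together, these bounds give
$$
\mathbb E\big[L_t(w_t)-L_t(w_{t+1})\big]\ge\gamma\eta_t\Big(\frac14-\frac{C_1\eta_t(t-1+D)}{2D}\Big)\ge\gamma\eta_t\Big(\frac14-\frac{C_1c_1}2\Big)\ge\frac{\gamma\eta_t}8 .
$$
By (9), the expected regret is at least
$$
\frac\gamma8\sum_{t=1}^n\eta_t\ge\frac{\gamma c_1}8\,D\log\Big(1+\frac n{1+D^2}\Big).
$$
Inequality (3) concludes the proof. ∎

### B.3 Proof of Proposition 6

We use a hypercube argument of Assouad type. With the constants of Lemma 10, let
$$
c_2=\frac1{C_0C_1},\qquad c_3=\frac{c_2}{C_0}\le\frac12,\qquad\delta^2=\frac{c_3D}{8n}.
$$
Since $n\ge4D^2$, we have $\delta\le\varepsilon_0$. In this proof, $\tau_\omega$ and $\mathcal Z_\omega$ are evaluated at $w=0$, and $\theta_0$ is the corresponding parameter.

Let $\xi$ be uniform on $\{\pm1\}^{\Omega\times[N]}$. Under the distribution $P_\xi$, the context $\omega=(a,b,i)$ is uniform. Given $\omega$, draw a coordinate vector according to the diagonal matrix $\tau_\omega$. If it is $e_{ja}$ or $e'_{jb}$, replace it by $(e_{ja}\pm e'_{jb})/\sqrt2$ with probabilities $(1\pm\delta\xi_{\omega,j})/2$. The label is the projector on the resulting vector, so
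$$
\mathbb E[Y\mid\omega,\xi]=\tau_\omega+\frac\delta{\mathcal Z_\omega}\sum_j\xi_{\omega,j}E_{jab}. \tag{11}
$$

**The comparator.** Take $w=c_2\delta\xi\in\mathcal W$. Applying (10) to one coordinate at a time gives $\mathbb E_\xi F_\omega(w)-F_\omega(0)\le C_1c_2^2\delta^2/2$. The inner product of (11) with $\Delta_i(w)$ is $2Nc_2\delta^2/\mathcal Z_\omega\ge2c_3\delta^2$. Since $C_1c_2^2=c_3$, the risk of $\theta_w$ is below that of $\theta_0$ by at least $c_3\delta^2$, on average over $\xi$.

**The estimator.** Let $\mathcal S$ be the sample and $\hat\xi=\mathbb E[\xi\mid\mathcal S]$. Given $\mathcal S$ and a new context $\omega$, the new label has mean $\hat\tau$, which is (11) with $\hat\xi$ in place of $\xi$. No prediction can improve on $\theta_0$ by more than $\operatorname{Tr}\hat\tau(\log\hat\tau-\log\tau_\omega)$.

The matrices $\hat\tau$ and $\tau_\omega$ commute. In a common eigenbasis, they differ only in that $\hat\tau$ has eigenvalues $(1\pm\delta\hat\xi_{\omega,j})/\mathcal Z_\omega$ where $\tau_\omega$ has $1/\mathcal Z_\omega$. Bounding relative entropy by the $\chi^2$ divergence, the improvement is at most $2\delta^2N^{-1}\sum_j\hat\xi_{\omega,j}^2$. Its expectation is $2\delta^2\,\mathbb E\|\hat\xi\|^2/D$.

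The relative entropy of $P_\xi$ with respect to the distribution obtained for $\delta=0$ is at most $\delta^2$. Pinsker's inequality and the independence of the signs then give, in terms of mutual information,
$$
\mathbb E\|\hat\xi\|^2\le2\sum_kI(\xi_k;\mathcal S)\le2I(\xi;\mathcal S)\le2n\delta^2 .
$$
The average excess risk is therefore at least $c_3\delta^2-4n\delta^4/D=c_3^2D/(16n)$. Some $\xi$ attains this bound, and (3) concludes the proof. ∎

## C Technical lemmas

The first lemma collects standard facts.

**Lemma 7.** *Properties (P1) and (P2) hold.*

*Proof.* On positive definite matrices, let $g(\rho)=\exp\operatorname{Tr}(Y\log\rho)$. This function is positive and homogeneous of degree one. The set $\{g\ge1\}$ is convex, by operator concavity of the logarithm. It contains $\rho/g(\rho)$ and $\rho'/g(\rho')$, and hence their convex combination $(\rho+\rho')/(g(\rho)+g(\rho'))$. So $g$ is superadditive, and therefore concave. Jensen's inequality gives (P1).

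The convexity of $f$ is classical. Write (1) in an eigenbasis of $\rho$ and use $p^sp'^{\,1-s}\le sp+(1-s)p'$. This bounds the Hessian by $\operatorname{Tr}(\rho U^2)\le\|U\|_{\rm op}^2$. Finally, the gradient $\rho-Y$ of the loss has trace norm at most 2. ∎

The next proof reduces a pair of matrices to a pair of classical distributions, following Nussbaum and Szkoła (2009).

**Lemma 8.** *Property (P3) holds.*

*Proof.* Let $\rho'=\sigma(Z')$. Let $(p_i,u_i)$ and $(p'_j,u'_j)$ be orthonormal eigensystems of $\rho$ and $\rho'$. The matrix $\pi_{ij}=|u_i^*u_j'|^2$ is doubly stochastic. With $\phi(v)=e^v-1-v$, it follows that
$$
\ell(Z',Y)-\ell(Z,Y)-\langle\rho-Y,Z'-Z\rangle=\operatorname{Tr}\rho(\log\rho-\log\rho')=\sum_{i,j}\pi_{ij}\,p_i\,\phi(\log p'_j-\log p_i).
$$

We have $\phi(v)\ge v^2/(2+|v|)$ for all $v$. For $v\ge0$ this follows from $\phi(v)\ge v^2/2$. For $v=-y<0$ it is equivalent to $(2+y)e^{-y}-2+y\ge0$. The left side vanishes at $y=0$, and its derivative $1-(1+y)e^{-y}$ is nonnegative.

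Since $\|Z'\|_{\rm op}\le B$, every $\log p_j'$ lies in $[-\log K-2B,-\log K+2B]$. Let $c_i$ be the projection of $\log p_i$ on this interval. Then $c_i$ lies between $\log p_i$ and $\log p_j'$, and $|\log p'_j-c_i|\le4B$. The function $\phi$ increases away from zero, so
$$
\phi(\log p'_j-\log p_i)\ge\phi(\log p'_j-c_i)\ge\frac\beta2(\log p'_j-c_i)^2 .
$$
Finally, $\Gamma(\rho)u_i=c_iu_i$ and $\log\rho'=Z'-f(Z')I$. Therefore
$$
\sum_{i,j}\pi_{ij}p_i(\log p'_j-c_i)^2=\sum_ip_i\big\|(\log\rho'-\Gamma(\rho))u_i\big\|^2=\operatorname{Tr}\rho\big(\log\rho'-\Gamma(\rho)\big)^2\ge\operatorname{Var}_\rho\big(Z'-\Gamma(\rho)\big).\qquad∎
$$

The following lemma compares two elliptical potentials. Its bound does not involve the dimension.

**Lemma 9.** *On a Euclidean space, let $A_0=\bar A_0=I$, $\ A_t=A_{t-1}+V_t$ and $\bar A_t=\bar A_{t-1}+V_t+r_tr_t^\top$, where $0\preceq V_t\preceq I$. Then*
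$$
\sum_{t=1}^n\operatorname{tr}\big[(A_{t-1}^{-1}-\bar A_{t-1}^{-1})V_t\big]\le2\sum_{t=1}^n\langle r_t,\bar A_{t-1}^{-1}r_t\rangle .
$$

*Proof.* Let $\Phi_t=\log\det\bar A_t-\log\det A_t$, so that $\Phi_0=0$ and $\Phi_n\ge0$. Put $P=V_t^{1/2}A_{t-1}^{-1}V_t^{1/2}$ and $Q=V_t^{1/2}\bar A_{t-1}^{-1}V_t^{1/2}$. Then $0\preceq Q\preceq P\preceq I$, and
$$
\Phi_t-\Phi_{t-1}=\log\big(1+\langle r_t,(\bar A_{t-1}+V_t)^{-1}r_t\rangle\big)+\log\det(I+Q)-\log\det(I+P).
$$
The first term is at most $\langle r_t,\bar A_{t-1}^{-1}r_t\rangle$. By concavity of $\log\det$, the remaining difference is at most
$$
-\operatorname{tr}\big[(I+P)^{-1}(P-Q)\big]\le-\tfrac12\operatorname{tr}(P-Q)=-\tfrac12\operatorname{tr}\big[(A_{t-1}^{-1}-\bar A_{t-1}^{-1})V_t\big].
$$
Summing over $t$ gives the claim. ∎

The last two lemmas use the notation of Appendix A. The first says that, at any one context, the total curvature along all $D$ coordinates is bounded.

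**Lemma 10.** *For $k\in\Omega\times[N]$, let $\kappa_{\omega,k}=\sup_{w\in\mathcal W}\partial_k^2F_\omega(w)\ge0$. There are universal constants $C_0\ge2$ and $C_1\ge1$ such that, for all $\omega\in\Omega$ and $w\in\mathcal W$,*
$$
N\le\mathcal Z_\omega(w)\le C_0N,\qquad\sum_k\kappa_{\omega,k}\le C_1 .
$$

*Proof.* Fix $\omega=(a,b,i)$, and let $H$ be the restriction of $H_\omega$ to a block. It is the same for all blocks. We use the inequality $\sum_{l\in\mathbb Z}e^{-ul^2}\le1+\sqrt{\pi/u}$, with $u=sm/32$, in each of the three grid coordinates. For $s\in(0,1]$, this gives
$$
\operatorname{Tr}e^{sH}\le2h(s),\qquad h(s):=\min\Big\{m,\ 1+\frac{11}{\sqrt{sm}}\Big\}^3 .
$$
For $s\ge1/2$ we have $h(s)\le17^3$. Splitting the integral at $s=m^{-3}$, we also have
$$
\int_0^1h(s)\,ds\le1+4\int_{m^{-3}}^1\big(1+11^3(sm)^{-3/2}\big)\,ds\le5+8\cdot11^3 .
$$
Hence $\int_0^1h(s)h(1-s)\,ds$ is bounded by a universal constant. This is where the dimension of the grid is used.

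The matrix $H_\omega$ has $2N$ zero entries on its diagonal. The leftover coordinates contribute at most $2qe^{-q/4}\le3$ to $\operatorname{Tr}e^{H_\omega}$. By (4) and Weyl's inequality,
$$
2Ne^{-1/8}\le\mathcal Z_\omega(w)\le e^{1/8}(2\cdot17^3N+3).
$$
This proves the first claim.

Now let $k=((a',b',i'),j)$. If $i'\ne i$, then $\kappa_{\omega,k}=0$. Otherwise, we work inside block $j$. Let $\Delta$ be the restriction of $\Delta_i(w)$ to this block, and put
$$
J=\sum_{c,c'\in\mathcal G}E_{jcc'},\qquad P_s=e^{s(H+\varepsilon_0J)}.
$$
For every $w\in\mathcal W$, each entry of $e^{s(H+\Delta)}$ is bounded in absolute value by the corresponding entry of $P_s$. To see this, add a multiple of the identity to make the diagonal matrix $H$ nonnegative, and compare the power series term by term. Formula (1) and $\mathcal Z_\omega(w)\ge N$ then give
$$
\kappa_{\omega,k}\le\frac1N\int_0^1\operatorname{Tr}\big(P_sE_{ja'b'}P_{1-s}E_{ja'b'}\big)\,ds .
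$$
For real symmetric $P,Q$ and $E=e_\mu e_\nu^\top+e_\nu e_\mu^\top$, we have
$$
\operatorname{Tr}(PEQE)=P_{\mu\mu}Q_{\nu\nu}+P_{\nu\nu}Q_{\mu\mu}+2P_{\mu\nu}Q_{\mu\nu}.
$$
The matrices $P_s$ are positive definite with nonnegative entries, and $\|\varepsilon_0J\|_{\rm op}=q\varepsilon_0\le1/8$. Therefore
$$
\begin{aligned}
\sum_{a',b'}\operatorname{Tr}\big(P_sE_{ja'b'}P_{1-s}E_{ja'b'}\big)&\le\operatorname{Tr}P_s\operatorname{Tr}P_{1-s}+\operatorname{Tr}(P_sP_{1-s})\\
&\le2\operatorname{Tr}P_s\operatorname{Tr}P_{1-s}\le8e^{1/8}h(s)h(1-s).
\end{aligned}
$$
Integrating over $s$ and summing over the $N$ blocks proves the second claim. ∎

The final lemma shows that a constant fraction of the predicted mass can be carried by labels that test the off-diagonal entries.

**Lemma 11.** *Let $\gamma=1/C_0$. For every $\omega=(a,b,i)$ and $w\in\mathcal W$, there are real unit vectors $\psi_{j\xi}$, indexed by $j\in[N]$ and $\xi=\pm1$, such that*
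$$
\xi\,\psi_{j\xi}^\top E_{jab}\,\psi_{j\xi}\ge\frac12,\qquad\tau_\omega(w)\succeq\frac\gamma{2N}\sum_{j,\xi}\psi_{j\xi}\psi_{j\xi}^\top .
$$

*Proof.* The vectors $v_{j\xi}=(e_{ja}+\xi e'_{jb})/\sqrt2$ are orthonormal and lie in the kernel of $H_\omega$. Let $T=e^{(H_\omega+\Delta_i(w))/2}$. Since $H_\omega\preceq0$, the Dyson series and (4) give $\|T-e^{H_\omega/2}\|_{\rm op}\le e^{1/16}-1<0.07$. Hence $\|Tv_{j\xi}-v_{j\xi}\|\le0.07$.

Set $\psi_{j\xi}=Tv_{j\xi}/\|Tv_{j\xi}\|$. The sine of its angle with $v_{j\xi}$ is at most $0.07$. The symmetric matrix $\xi E_{jab}$ has operator norm one and fixes $v_{j\xi}$. Thus $\xi\,\psi_{j\xi}^\top E_{jab}\psi_{j\xi}\ge1-2(0.07)^2\ge1/2$.

Finally, $\|Tv_{j\xi}\|^2\ge0.93^2\ge1/2$, so
$$
\tau_\omega(w)=\frac{T^2}{\mathcal Z_\omega(w)}\succeq\frac1{C_0N}\sum_{j,\xi}Tv_{j\xi}v_{j\xi}^\top T\succeq\frac1{2C_0N}\sum_{j,\xi}\psi_{j\xi}\psi_{j\xi}^\top .\qquad∎
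$$
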